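# Tight Incentive Bounds for Personal Data in Gaussian Clusters When Agents Control Several Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Personalized Peer Truth Serum checks each attribute of a personal record against the cluster indicated by the other attributes. Its belief model lets an agent reason from one attribute at a time. We ask what any scheme can achieve when she can read and overwrite $b$ of her $d$ attributes, the center does not know which, and she may know the population parameters.

Fix $b$ and the number of Gaussian clusters. Assume bounded, separated means and variances common to the clusters, and normalize the variance of the reward to one. For two clusters, and for any number of clusters with generic means, the largest incentive to take a measurement that a truthful scheme can offer is $\Theta(d^{-b/2})$. Bounded rewards attain this rate. Without genericity the incentive is $O(d^{-\lceil 2b/3\rceil/2})$, and this rate is attained for three or more clusters whose attributes are identically distributed within each cluster. We also bound the incentive of approximately truthful schemes. Finally, for two clusters, bounded truthful schemes with positive incentive exist when $b<d/2$ and do not exist when $b>d/2$.

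## 1 Introduction

A center that buys health records or smart home readings cannot check them against a second observer, because each record describes an object that only its owner can reach. The Personalized Peer Truth Serum (PPTS) of [Goel and Faltings, 2019] lets the record check itself. Some attributes place the agent in a cluster of similar agents, and the remaining attribute earns a high score if it is typical of that cluster.

In this design the witnesses and the reward belong to the same person. An owner who controls her entire record and knows the population will submit whichever record pays best. Against such an owner, a positive result needs some attributes to be out of her reach, for example because their sensors transmit directly to the center. The belief model of PPTS conditions on a single attribute, which corresponds to an owner with access to one sensor. With access to two, she can gain by exaggerating both readings, even when the center knows her cluster (Section 4).

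We determine how far the idea behind PPTS extends to an owner who can read and overwrite $b$ of $d$ sensors. The rates below are for fixed $b$, a fixed number of *regular* Gaussian clusters (Section 3), and rewards of variance at most one.

- We construct an exactly truthful mechanism with rewards in $[0,1]$ under which skipping a measurement loses $\Omega(d^{-b/2})$.
- We prove that **no truthful mechanism does better** for two clusters or for generic means, even with an oracle for the clusters. Covering a fixed measurement cost then takes rewards with standard deviation of order $d^{b/2}$.
- We show that special means lower the exponent from $b/2$ to $\lceil 2b/3\rceil/2$, and that no regular mixture lowers it further.
- For growing $b$, we show that a cluster oracle can be simulated exactly whenever $b<d/2$. For $b>d/2$, bounded truthful mechanisms give no incentive, under a condition that always holds for two clusters.

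## 2 Related Work

PPTS builds on peer prediction [Miller *et al.*, 2005] and the Logarithmic Peer Truth Serum [Radanovic and Faltings, 2015]. Following [Li *et al.*, 2022], we measure a scheme by the value it places on effort under a normalization of rewards.

If attributes are viewed as reporters, our question resembles collusion. The closest work is [Jurca and Faltings, 2009], which deters coalitions with binary signals by linear programming and studies the cost numerically. [Han *et al.*, 2025] find coalition size thresholds for a particular mechanism when members do not share signals. [Zhao *et al.*, 2024] leave colluders who share observations to future work. [Milionis *et al.*, 2025] prove impossibility results for a source that colludes with its observers. In these models a coalition collects only its members' payments. Here a single reward must deter every set of $b$ attributes at once, and that requirement produces our rates. We know of no earlier rates for this problem with $b\ge2$.

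Several of our tools are classical. The impossibility bound for $b=1$ is the familiar $d^{-1/2}$ bound on average influence [Al-Najjar and Smorodinsky, 2000]. We use the orthogonal decomposition of [Hoeffding, 1948]. Lemma 1 adapts the products of [Salem and Zygmund, 1947], whose multilinear use is developed in [Blei, 2001]; related square function estimates appear in [Bourgain, 1980]. Theorem 4 uses unbiased label indicators, as do surrogate losses [Natarajan *et al.*, 2013] and surrogate scoring rules [Liu *et al.*, 2020].

## 3 Settings

A risk-neutral agent has a record $X\in\mathbb R^d$. For some $T\subseteq[d]$ with $|T|=b\geq1$, she sees $X_T$ and may replace it by any $y\in\mathbb R^T$. The other attributes $X_{-T}$ reach the center unseen and unchanged. The set $T$ does not depend on $X$ and is unknown to the center.

### 3.1 Belief Model

The agent's cluster $L\in[K]$, with $K\ge2$, is unobserved and equals $k$ with probability $\alpha_k>0$. Given $L=k$, the attributes are independent and $X_j\sim\mathcal N(\mu_{kj},1)$. Thus each attribute has a variance common to the clusters, scaled to one. We write $f_k$ and $E_k$ for densities and expectations in cluster $k$.

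The mixture is *regular*, with constant $M$, if
$$\alpha_k\ge 1/M,\qquad |\mu_{kj}|\le M,\qquad |\mu_{kj}-\mu_{lj}|\ge 1/M\quad\text{for all }j\text{ and }k\ne l.$$
Positive constants $c,C,d_0$ depend only on $b,K,M$, and on the constant $\kappa$ of Definition 2 where it is used.

As in PPTS, the population is infinite, so the center learns the parameters from the other agents' truthful reports. We require truthfulness at each parameter value. This is equivalent to truthfulness under every belief about the parameters, including certainty. Our impossibility results also cover finite populations and randomized rewards. Given the parameters, other reports and the center's coins are independent of $X$, and averaging them out does not increase the variance or range of the reward.

### 3.2 Rewards and Incentives

A *mechanism* pays $S(y)$ for a received record $y$. An *oracle mechanism* also sees the true cluster and pays $S_L(y)$; a mechanism is the case where all $S_k$ equal $S$. Incentives depend only on the functions
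$$u_{T,k}(y)=E_k\,S_k(y,X_{-T}),\qquad |T|\le b,\ y\in\mathbb R^T,$$
and we assume that these expectations converge absolutely. An agent who sees $x$ and reports $y$ loses
$$\ell_T(x,y)=\sum_k P(L=k\mid X_T=x)\,\big(u_{T,k}(x)-u_{T,k}(y)\big).$$

**Definition 1.** *A mechanism is $(b,\eta)$-truthful if $\ell_T(x,y)\ge-\eta$ for all $|T|=b$ and all $x,y$. It is $b$-truthful if this holds with $\eta=0$. Its incentive $\gamma$ is the infimum of $E\,\ell_T(X_T,Y)$ over $|T|=b$, $j\in T$, and possibly randomized reports $Y$ computed from $X_{T\setminus\{j\}}$.*

So $\gamma$ is the least that the agent loses by skipping one measurement, even if she imputes it from the others.

Call any family $(u_{T,k})_{|T|\le b,\,k\in[K]}$ a *table* if averaging $u_{T,k}$ over a coordinate $j\in T$ in cluster $k$ gives $u_{T\setminus\{j\},k}$. Its Hoeffding components are
$$h_{U,k}=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}u_{U',k},\qquad\text{so that}\qquad u_{T,k}=\sum_{U\subseteq T}h_{U,k}.$$
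In cluster $k$, each component has mean zero in each of its variables, and distinct square-integrable components are orthogonal. The table of an oracle mechanism with finite variance satisfies Bessel's inequality:
$$\sum_{|U|\le b}E_k\,h_{U,k}^2\le E_k\,S_k^2.\tag{1}$$

## 4 Mechanism

We first choose the table that the agent should face and then find rewards that produce it. Let $\Phi$ be the standard normal distribution function and put $A=4bM^2+1$. The target table is
$$u_{T,k}(y)=\sum_{l\ne k}\alpha_l\,\Phi\!\left(\frac{A/2+\sum_{j\in T}(\mu_{kj}-\mu_{lj})(y_j-\mu_{kj})}{\sqrt{A-\sum_{j\in T}(\mu_{kj}-\mu_{lj})^2}}\right).\tag{2}$$
It takes values in $[0,1]$. It is a table because $E\,\Phi((z+\Delta Z)/\sqrt v)=\Phi(z/\sqrt{v+\Delta^2})$ for a standard normal $Z$.

Paying the sum of all components would produce this table, but that sum has order $d^b$ terms. The next lemma gives rewards bounded by the square root of this number.

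**Lemma 1.** *Fix a product distribution on at most $d$ coordinates, and let $0\le m\le b$. For each $|U|=m$, let $h_U(y_U)$ have mean zero in each variable and satisfy $|h_U|\le1$. There is a function $F$ with $|F|\le Cd^{m/2}$ such that*
$$E\,F(y_T,X_{-T})=\sum_{U\subseteq T,\ |U|=m}h_U(y_U)\qquad\text{for all }|T|\le b\text{ and all }y_T.$$

The components of (2) are bounded by $2^b$. For each cluster $k$, apply the lemma at every order $m\le b$ and add the results. This gives an oracle mechanism with table (2) and $|S_k|\le Cd^{b/2}$. The center removes the oracle by Lemma 2 of Section 6 and rescales the rewards to $[0,1]$.

**Example:** Take two equally likely clusters with all means $+1$ and all means $-1$. With an oracle, the PPTS score for attribute $j$ is the logarithmic score, up to a constant, of the prediction $P(+)=1/(1+e^{-2y_j})$. An agent who has read $x_1$ and $x_2$ believes $P(+)=1/(1+e^{-2(x_1+x_2)})$. She therefore reports $y_1=y_2=x_1+x_2$. Under (2), her best reports are exactly those with $y_1+y_2=x_1+x_2$, and these include the truth.

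## 5 Theoretical Properties

This section gives the guarantee of the mechanism and the limits on improving it. All proofs are in the appendix.

**Theorem 1.** *For a regular mixture and $d\ge d_0$, the mechanism of Section 4 uses no oracle, pays rewards in $[0,1]$, is $b$-truthful, and has $\gamma\ge c\,d^{-b/2}$. Moreover, $\ell_T(x,y)>0$ whenever $x$ and $y$ give different posteriors on $L$.*

The last property is the most strictness possible, since two readings with the same posterior rank all reports alike. It makes the truth the unique best report whenever the differences of the cluster means span $\mathbb R^T$.

Whether the rate can be improved depends on the geometry of the means. For distinct clusters $k_1,\dots,k_m$ and distinct attributes $j_1,\dots,j_m$, consider
$$\det\big(\mu_{k_aj_a}-\mu_{k_{a'}j_a}\big)_{a,a'=1}^m.\tag{3}$$

**Definition 2.** *Let $0<\kappa\le1$. A set $T$ is $\kappa$-generic if every determinant (3) with $m\ge3$ and attributes in $T$ has absolute value at least $\kappa$. A mixture is $\kappa$-generic if at least a fraction $\kappa$ of the sets of size $b$ are.*

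The condition is vacuous when $K=2$ or $b\le2$. It also holds almost surely, for some $\kappa$ and all large $d$, when the vectors $(\mu_{kj})_{k\in[K]}$ are drawn independently from a fixed density. Indeed, the off-diagonal entries in (3) can be set freely, so each determinant is a nonzero polynomial. The strong law for U-statistics then applies to the fraction of generic sets.

**Theorem 2.** *Consider a regular mixture. Put $r=\lceil 2b/3\rceil$, or $r=b$ if the mixture is $\kappa$-generic. Every $b$-truthful mechanism with reward variance at most one, with or without an oracle, satisfies*
$$\gamma\le C\,d^{-r/2}.$$
*If the mechanism is only $(b,\eta)$-truthful, then $\gamma\le C_\delta\,(d^{-r/2}+\eta)^{1-\delta}$ for every $\delta\in(0,1)$.*

Theorems 1 and 2 determine the optimal rate for generic mixtures. The second bound shows that approximate truthfulness helps little: a polynomially larger incentive forces a gain from lying that is nearly as large as the incentive.

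The idea is that a reward of bounded variance cannot contain a strong interaction among every $r$ attributes. Truthfulness imposes differential equations on the Gaussian smoothing of the table. These equations express the effect of a single attribute in terms of those weak interactions.

The second exponent is also tight.

**Theorem 3.** *Consider a regular mixture with $K\ge3$ in which $\mu_{kj}$ does not depend on $j$. For $d\ge d_0$ there is a $b$-truthful mechanism without an oracle, with reward variance at most one and $\gamma\ge c\,d^{-\lceil 2b/3\rceil/2}$.*

The construction uses a cluster that lies between two others. For $b=3$ and identically distributed attributes, the optimal incentive is thus of order $d^{-3/2}$ with two clusters and $d^{-1}$ with three.

## 6 Clusters Approximation

Substituting an estimated cluster for the true one changes the table, and even a small change can break exact truthfulness. We therefore correct for the estimation error. Let $R_k$ be the set of records $y$ such that, for each $l\ne k$, more than $d/2$ coordinates $y_j$ are strictly closer to $\mu_{kj}$ than to $\mu_{lj}$. These sets are disjoint.

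**Lemma 2.** *Consider a regular mixture with $d\ge d_0$, and an oracle mechanism with all $|S_k|\le B$. There is a mechanism $S$ with exactly the same table and with $|S-\sum_k\mathbf 1_{R_k}S_k|\le Be^{-cd}$.*

If we give up control of the size of the rewards, $b$ may grow up to half the number of attributes.

**Theorem 4.** *Let $b<d/2$. Assume only that the $K$ Gaussian densities of each attribute are distinct; their variances may differ. Every oracle mechanism of polynomial growth has the same table as some mechanism, which is bounded if the oracle mechanism is. In particular, there is a bounded $b$-truthful mechanism with $\gamma>0$.*

For $b=1$ and $d\ge3$, this reproduces the expected rewards of PPTS with true clusters, under every unilateral deviation in one attribute. It needs no assumption about a clustering algorithm. The fraction one half cannot be raised in general.

**Theorem 5.** *Let $b>d/2$, with common variances. Suppose there is a set $T$ of size $b$ such that each cluster has the strictly largest or strictly smallest mean in some attribute of $T$. Then every bounded $b$-truthful mechanism without an oracle has $\gamma=0$.*

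For a regular mixture of two clusters, every $T$ qualifies.

## 7 Conclusions

A personal record drawn from Gaussian clusters can check itself against an owner who controls a minority of its attributes. For regular generic mixtures, each additional attribute under her control divides the best incentive by a factor of order $\sqrt d$. Special means save up to a third of this exponent. An oracle for the clusters does not improve either tight rate.

We have not optimized the dependence of the constants on $b$ and $K$, or compared the truthful equilibrium with other equilibria. Sharp rates for cluster-dependent variances, a version of Theorem 3 with rewards in $[0,1]$, and the boundary case $b=d/2$ are not settled here.

## References

[Al-Najjar and Smorodinsky, 2000] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92(2), 2000.

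[Blei, 2001] R. Blei. *Analysis in Integer and Fractional Dimensions*. Cambridge University Press, 2001.

[Bourgain, 1980] J. Bourgain. Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–1980.

[Goel and Faltings, 2019] N. Goel and B. Faltings. Personalized peer truth serum for eliciting multi-attribute personal data. In *UAI 2019*, PMLR 115:18–27.

[Han *et al.*, 2025] Q. Han, G. Schoenebeck, B. Tao, and L. Xia. Strong equilibria in Bayesian games with bounded group size. arXiv:2502.00260, 2025.

[Hoeffding, 1948] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3), 1948.

[Jurca and Faltings, 2009] R. Jurca and B. Faltings. Mechanisms for making crowds truthful. *Journal of Artificial Intelligence Research*, 34, 2009.

[Li *et al.*, 2022] Y. Li, J. Hartline, L. Shan, and Y. Wu. Optimization of scoring rules. In *EC*, 2022.

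[Liu *et al.*, 2020] Y. Liu, J. Wang, and Y. Chen. Surrogate scoring rules. In *EC*, 2020.

[Milionis *et al.*, 2025] J. Milionis, J. Ernstberger, J. Bonneau, S. Kominers, and T. Roughgarden. Incentive-compatible recovery from manipulated signals, with applications to decentralized physical infrastructure. arXiv:2503.07558, 2025.

[Miller *et al.*, 2005] N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9), 2005.

[Natarajan *et al.*, 2013] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NIPS*, 2013.

[Radanovic and Faltings, 2015] G. Radanovic and B. Faltings. Incentive schemes for participatory sensing. In *AAMAS*, 2015.

[Salem and Zygmund, 1947] R. Salem and A. Zygmund. On lacunary trigonometric series. *Proceedings of the National Academy of Sciences*, 33, 1947.

[Zhao *et al.*, 2024] Z. Zhao, X. Chen, and Y. Zhou. It takes two: A peer-prediction solution for blockchain verifier's dilemma. arXiv:2406.01794, 2024.

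## Appendix: Proofs

### A.1 Proof of Lemma 1

We use induction on $m$. For $m=0$, take $F=h_\emptyset$. The construction uses only sums, products and integrals, so it is measurable in any additional parameter.

Let $m\ge1$. By solving a Vandermonde system, choose a finitely supported signed measure $\nu$ on $[-1,1]$ with $\int z^p\,d\nu=\mathbf 1\{p=1\}$ for $0\le p\le b$.

Fix a set $I$ of coordinates. For $j\in I$ and each fixed $y_j$, apply the induction hypothesis on $I^c$ to the functions $h_{U\cup\{j\}}(y_j,\cdot)$, where $U\subseteq I^c$ and $|U|=m-1$. Subtract from the result its average over $y_j$, and call the difference $F_j(y_j,y_{I^c})$. The subtraction preserves the prescribed expectations, since these have mean zero in $y_j$. Also $|F_j|\le B$, where $B=Cd^{(m-1)/2}$.

Define
$$F^I=B\sqrt d\ \operatorname{Im}\int\prod_{j\in I}\Big(1+\frac{\mathrm i\,zF_j}{B\sqrt d}\Big)\,d\nu(z).$$
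The product has modulus at most $(1+1/d)^{d/2}\le\sqrt e$. Hence $|F^I|\le Cd^{m/2}$.

By the choice of $\nu$, the function $F^I$ equals $\sum_{j\in I}F_j$ plus a linear combination of products $\prod_{j\in J}F_j$ with $|J|>b$. Fix $y_T$ with $|T|\le b$. Each such $J$ contains some $j\notin T$. Only the factor $F_j$ depends on coordinate $j$, and it has mean zero there, so the product averages to zero. The single terms $F_j$ with $j\notin T$ vanish for the same reason. Therefore
$$E\,F^I(y_T,X_{-T})=\sum_{U\subseteq T,\ |U|=m,\ |U\cap I|=1}h_U(y_U).$$
For a uniformly random $I$, the event $|U\cap I|=1$ has probability $m2^{-m}$. Take $F=(2^m/m)\,E_IF^I$. ∎

### A.2 Proof of Lemma 2

In cluster $k$, an untouched coordinate is closer to $\mu_{kj}$ than to $\mu_{lj}$ with probability at least $\Phi(1/(2M))>1/2$. For $d\ge d_0$, Hoeffding's inequality and a union bound over $l$ give
$$P\big((y_T,X_{-T})\notin R_k\mid L=k\big)\le e^{-cd}\qquad\text{for all }|T|\le b\text{ and all }y_T.\tag{4}$$
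So the table of $\sum_k\mathbf 1_{R_k}S_k$ differs from the desired table by a table $w$ with supremum norm $\|w\|\le2Be^{-cd}$.

Bounded tables form a Banach space in this norm. For a bounded table $u$ with components $h_{U,k}$, put
$$\Lambda u=\sum_k\mathbf 1_{R_k}\sum_{|U|\le b}h_{U,k}.$$
The inner sums form an oracle mechanism with table $u$, bounded by $Cd^b\|u\|$. By (4), the table of $\Lambda u$ is within $Cd^be^{-cd}\|u\|\le\|u\|/2$ of $u$, after increasing $d_0$.

The linear map sending $u$ to the table of $\Lambda u$ therefore has an inverse of norm at most 2. Thus $w$ is the table of a mechanism bounded by $Cd^b\|w\|$. Add this correction and decrease $c$. ∎

### A.3 Proof of Theorem 1

By Lemmas 1 and 2, table (2) belongs to a mechanism bounded by $Cd^{b/2}$. It suffices to show that (2) is truthful, has the stated strictness, and has incentive at least $c$.

Fix $|T|=b$ and a pair $k\ne l$. Put $v=A-\sum_{j\in T}(\mu_{kj}-\mu_{lj})^2\in[1,A]$ and $\lambda(y)=\log(f_k(y)/f_l(y))$ on $\mathbb R^T$. The pair contributes
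$$\alpha_k\alpha_lf_l(x)\left[e^{\lambda(x)}\,\Phi\Big(\frac{v/2+\lambda(y)}{\sqrt v}\Big)+\Phi\Big(\frac{v/2-\lambda(y)}{\sqrt v}\Big)\right]\tag{5}$$
to $\sum_k\alpha_kf_k(x)u_{T,k}(y)$. The derivative of the bracket with respect to $\lambda(y)$ is
$$v^{-1/2}\,\Phi'\Big(\frac{v/2-\lambda(y)}{\sqrt v}\Big)\big(e^{\lambda(x)-\lambda(y)}-1\big).$$
So (5) is maximized exactly when $\lambda(y)=\lambda(x)$. Summing over pairs proves truthfulness and strictness.

If $x\in[-1,1]^T$ and $|\lambda(y)-\lambda(x)|\ge1/(2M)$, the same derivative shows that (5) falls short of its maximum by at least $c$. The function $\lambda(x)$ is affine in $x_j$, with slope at least $1/M$ in absolute value. Hence a report chosen without $x_j$ misses by this much for at least half of the $x_j\in[-1,1]$. Losses are nonnegative everywhere, so integrating over the cube gives incentive at least $c$. ∎

### A.4 Proof of Theorem 2

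We begin with an algebraic identity. Treat $\xi_j$ and $\mu_{kj}$, for $j\in[b]$ and $k\in[K]$, as indeterminates, and let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R[\xi,\mu]^K$. Let $\mathcal M$ be the submodule generated by the elements
$$w_j=\sum_k(\xi_j-\mu_{kj})\,\mathbf e_k\qquad\text{and}\qquad \pi_{U,k}\,\mathbf e_k,\quad\text{where }\pi_{U,k}=\prod_{j\in U}(\xi_j-\mu_{kj}),\ |U|=r.$$
Let $Q(\mu)$ be the product of all differences $\mu_{kj}-\mu_{lj}$ with $k\ne l$. In the generic case, multiply it also by all determinants (3) with $m\ge3$.

**Lemma 3.** *There is an integer $n$, depending only on $b$ and $K$, such that $Q^n(\xi_j-\mu_{kj})\,\mathbf e_k\in\mathcal M$ for all $j$ and $k$.*

*Proof.* Fix $j$ and $k$. Let $\mathcal I$ be the ideal of polynomials $q$ with $q\cdot(\xi_j-\mu_{kj})\mathbf e_k\in\mathcal M$. By Hilbert's Nullstellensatz, a polynomial that vanishes at every complex common zero of an ideal has a power in that ideal. It therefore suffices to find, for each complex point $(z,\mu)$ with $Q(\mu)\ne0$, a member of $\mathcal I$ that does not vanish there.

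At such a point, the sets $Z_l=\{i:z_i=\mu_{li}\}$ are disjoint. Let $J=\{l:|Z_l|>b-r\}$. For each $l\notin J$, choose a set $U_l$ of size $r$ disjoint from $Z_l$. Then $q_0=\prod_{l\notin J}\pi_{U_l,l}$ is nonzero at the point, and $q_0\mathbf e_l\in\mathcal M$ for all $l\notin J$. Consequently,
$$q_0\sum_{l\in J}(\xi_i-\mu_{li})\,\mathbf e_l\in\mathcal M\qquad\text{for every }i.\tag{6}$$
If $k\notin J$ or $J=\{k\}$, then $q_0\in\mathcal I$ and we are done.

Otherwise $k\in J$ and $|J|\ge2$. Choose $i(l)\in Z_l$ for each $l\in J$, and put
$$q_1=\det\big(\xi_{i(l)}-\mu_{l',i(l)}\big)_{l,l'\in J}.$$
Multiplying the relations (6) for the indices $i(l)$ by the adjugate matrix gives $q_0q_1\mathbf e_k\in\mathcal M$. So $q_0q_1\in\mathcal I$.

At our point, $q_1$ is a determinant (3) of size $|J|$. For size 2 it is, up to sign, a product of two differences of means, and so is nonzero. In the generic case the larger determinants are nonzero because they divide $Q$. If $r=\lceil2b/3\rceil$, then $|Z_l|\ge\lfloor b/3\rfloor+1>b/3$ for each $l\in J$. Disjointness then gives $|J|\le2$, so larger determinants do not occur. ∎

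We now prove the theorem for an oracle mechanism. Subtract its mean reward, so that $E_kS_k^2\le1/\alpha_k\le M$.

**Step 1: a set with weak interactions.** A set $U$ with $|U|\ge r$ lies in at most a fraction $(b/d)^r$ of the sets of size $b$. By (1) and averaging, some $T$ of size $b$ satisfies
$$\sum_k\ \sum_{U\subseteq T,\ |U|\ge r}E_k\,h_{U,k}^2\le Cd^{-r}.\tag{7}$$
In the generic case, average over the $\kappa$-generic sets only. This costs a factor $1/\kappa$ and makes $T$ generic. In both cases, $|Q(\mu)|\ge c$ for the means on $T$. Identify $T$ with $[b]$, and write $\mu_k\in\mathbb R^b$ for these means.

**Step 2: smoothing.** For $s\in\mathbb R^b$ and a standard normal vector $Z$, define
$$W_k(s)=E\,u_{T,k}(\mu_k+s+Z)=E\big[u_{T,k}(\mu_k+Z)\,e^{s\cdot Z-|s|^2/2}\big].$$
By Cauchy–Schwarz, $W_k$ is smooth, and each of its derivatives is $O(1)$ on each fixed ball. In this proof, implied constants may also depend on the ball and on the order of the derivative.

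For $|U|=r$, the operator $\partial_U=\prod_{j\in U}\partial_j$ annihilates the contribution of $h_{U',k}$ unless $U\subseteq U'$. By (7) and Cauchy–Schwarz, $\partial_UW_k$ and each of its derivatives are $O(d^{-r/2})$ on each ball.

**Step 3: truthfulness.** For every $x$ and every shift $a$, Definition 1 gives
$$\sum_k\alpha_kf_k(x)\big(u_{T,k}(x+a)-u_{T,k}(x)\big)\le\eta\sum_k\alpha_kf_k(x).$$
Multiply by $e^{s\cdot x-|s|^2/2}$ and integrate over $x$. Since $f_k(x)e^{s\cdot x-|s|^2/2}=e^{s\cdot\mu_k}f_k(x-s)$, we obtain
$$\sum_k\alpha_ke^{s\cdot\mu_k}\big(W_k(s+a)-W_k(s)\big)\le\eta\sum_k\alpha_ke^{s\cdot\mu_k}.\tag{8}$$
Define $\rho_i(s)=\sum_k\alpha_ke^{s\cdot\mu_k}\partial_iW_k(s)$. If $\eta=0$, the left side of (8) is maximized at $a=0$, so every $\rho_i$ vanishes identically.

**Step 4: applying the identity.** Put $V_k=\alpha_ke^{s\cdot\mu_k}W_k$, so that $(\partial_i-\mu_{ki})V_k=\alpha_ke^{s\cdot\mu_k}\partial_iW_k$. Let an element $\sum_kq_k(\xi)\mathbf e_k$ act on these functions as $\sum_kq_k(\partial)V_k$. Then $w_i$ gives $\rho_i$, and $\pi_{U,l}\mathbf e_l$ gives $\alpha_le^{s\cdot\mu_l}\partial_UW_l$. Lemma 3 becomes
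$$Q^n\alpha_ke^{s\cdot\mu_k}\,\partial_jW_k=\sum_iD_i\rho_i+\sum_{l}\sum_{|U|=r}D_{l,U}\big(\alpha_le^{s\cdot\mu_l}\partial_UW_l\big).\tag{9}$$
Here the $D$'s are differential operators of bounded order. Their coefficients are fixed polynomials in $\mu$, and hence are bounded. If $\eta=0$, Steps 2 and 3 give $\partial_jW_k=O(d^{-r/2})$ on each ball.

**Step 5: approximate truthfulness.** Let $\zeta=d^{-r/2}+\eta$. If $\zeta>1$, the $O(1)$ bounds of Step 2 suffice, so assume $\zeta\le1$. Call $\theta\in[0,1)$ *valid* if every derivative of positive order of every $W_k$ is $O(\zeta^\theta)$ on each ball. The constants may depend on $\theta$ but must be uniform over $d$, $\eta$, the mixture and the mechanism. By Step 2, $\theta=0$ is valid.

Suppose $\theta$ is valid. Apply (8) with shifts $\pm\varepsilon$ in coordinate $i$, where $\varepsilon=\zeta^{(1-\theta)/2}$. On each ball, Taylor's theorem gives
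$$|\rho_i|=O(\eta/\varepsilon+\varepsilon\zeta^\theta)=O(\zeta^{(1+\theta)/2}).$$
All derivatives of $\rho_i$ are $O(1)$. On a ball we have the standard interpolation inequality
$$\|\rho\|_{C^m}\le C_{m,p}\,\|\rho\|_{C^0}^{1-m/p}\,\|\rho\|_{C^p}^{m/p}\qquad(m<p).$$
Taking $p$ large shows that each derivative of $\rho_i$ is $O(\zeta^{\theta'})$ for any $0\le\theta'<(1+\theta)/2$. Dividing (9) by $Q^n\alpha_ke^{s\cdot\mu_k}$ and differentiating shows that every such $\theta'$ is valid. Iterating, every $\theta<1$ is valid.

**Step 6: skipping a measurement.** Let the agent report $X_{T\setminus\{j\}}$ truthfully and replace $X_j$ by an independent draw from its population distribution. With $\mathbf 1_j$ the $j$th unit vector, her expected loss is
$$\sum_{k,l}\alpha_k\alpha_l\Big(W_k(0)-W_k\big((\mu_{lj}-\mu_{kj})\mathbf 1_j\big)\Big)\le2M\max_k\sup_{|s|\le2M}|\partial_jW_k(s)|.$$
This loss is at least $\gamma$. Step 4 gives the first bound of the theorem, and Step 5 with $\theta=1-\delta$ gives the second. ∎

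### A.5 Proof of Theorem 3

Write $\mu_k$ for the common value of $\mu_{kj}$. Order three of the clusters so that $\mu_1<\mu_2<\mu_3$, and write $\mu_2=a\mu_1+(1-a)\mu_3$. By regularity, $a$ and $1-a$ are at least $c$. Put $(N_1,N_2,N_3)=(-a,1,a-1)$ and $N_k=0$ for $k>3$. By convexity,
$$G(z):=ae^{\mu_1z}+(1-a)e^{\mu_3z}-e^{\mu_2z}\ge0,\qquad G(0)=0.$$
Moreover,
$$G(z)\ge c\max(e^{\mu_1z},e^{\mu_3z})\qquad\text{for }|z|\ge1/2.\tag{10}$$
To see this for $z\ge1/2$, note that $G(z)e^{-\mu_3z}=aq+1-a-q^a$ with $q=e^{-(\mu_3-\mu_1)z}\in[0,e^{-1/M}]$. This expression is continuous and positive on the relevant compact set of pairs $(a,q)$. Negative $z$ is symmetric.

**The table.** For $|T|=b$ and $y\in\mathbb R^T$, let $t(y)=\sum_{j\in T}y_j$ and $m(y)=\min(e^{\mu_1t(y)},e^{\mu_3t(y)})$. Let $\psi(y)$ be the average of $\exp(\sum_{j\in T}\mu_{\sigma(j)}y_j)$ over all maps $\sigma:T\to\{1,2,3\}$ that take each value at least $\lfloor b/3\rfloor$ times. Each $\sigma(j)$ is uniform under this average, so Jensen's inequality gives $\psi\ge e^{(\mu_1+\mu_2+\mu_3)t/3}\ge m$. Put $\tilde\psi=\min(\psi,\,d\cdot m)$, so that $\tilde\psi\ge m$, and define
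$$u_{T,k}(y)=\frac{N_k}{\alpha_k}\,\tilde\psi(y)\,e^{-\mu_kt(y)+b\mu_k^2/2}.$$
These functions are bounded by $Cd$. They are symmetric and are the same for every $T$, so averaging out coordinates extends them to a table.

**Truthfulness and incentive.** With $\varphi$ the standard normal density on $\mathbb R^T$,
$$\sum_k\alpha_kf_k(x)\,u_{T,k}(y)=-\varphi(x)\,\tilde\psi(y)\,G\big(t(x)-t(y)\big).$$
This is zero at $y=x$ and is never positive, so the table is $b$-truthful. If $x\in[-1,1]^T$ and $|t(x)-t(y)|\ge1/2$, then (10) and $\tilde\psi\ge m$ show that it is at most $-c$. A report chosen without $x_j$ satisfies this condition for at least half of the $x_j\in[-1,1]$. The incentive of the table is therefore at least $c$.

**Variance.** Let $r=b-\lfloor b/3\rfloor=\lceil2b/3\rceil$. Define $u^\circ_{T,k}$ like $u_{T,k}$, with $\psi$ in place of $\tilde\psi$. In the term of $u^\circ_{T,k}$ indexed by $\sigma$, every coordinate with $\sigma(j)=k$ cancels. Each term thus depends on at most $r$ variables, so $u^\circ_{T,k}$ has no components of order above $r$.

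We have $|u_{T,k}|\le|u^\circ_{T,k}|\le Ce^{C|y|}$, and the two functions differ only where $|y|\ge c\log d$. Their $L^2$ distance in cluster $k$ is therefore at most $Ce^{-c\log^2d}$. Hence $E_kh_{U,k}^2\le C$ for $|U|\le r$, and $E_kh_{U,k}^2\le Ce^{-c\log^2d}$ for $r<|U|\le b$.

The oracle mechanism $S_k=\sum_{|U|\le b}h_{U,k}$ has our table. It satisfies $|S_k|\le Cd^{b+1}$ and, by orthogonality, $E_kS_k^2\le Cd^r$. By Lemma 2 and (4), there is a mechanism with the same table and $ES^2\le Cd^r$. Divide it by $\sqrt C\,d^{r/2}$. ∎

### A.6 Proof of Theorem 4

Distinct Gaussian densities are linearly independent. For each $j$ we can therefore choose bounded functions $\chi_{kj}$ with $E_l\,\chi_{kj}(X_j)=\mathbf 1\{k=l\}$. Choosing them for $k<K$ and setting $\chi_{Kj}=1-\sum_{k<K}\chi_{kj}$ ensures that they sum to one.

Let $h_{U,k}$ be the components of the oracle mechanism's table. Let $\mathcal Z_{U,k}$ be the set of strings $z\in[K]^{[d]\setminus U}$ with at most $b-|U|$ entries different from $k$. Define
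$$S(y)=\sum_k\sum_{|U|\le b}h_{U,k}(y_U)\sum_{z\in\mathcal Z_{U,k}}\ \prod_{j\notin U}\chi_{z_j,j}(y_j).$$
Fix $y_T$ with $|T|\le b$, and average the other coordinates in cluster $l$. Only strings with $z_j=l$ for all $j\notin T\cup U$ survive. There are three cases.

- If $k\ne l$, such a string has at least $d-b-|U|>b-|U|$ entries different from $k$. The term vanishes.
- If $k=l$ and $U\not\subseteq T$, the term vanishes because $h_{U,l}$ has mean zero in each variable.
- If $k=l$ and $U\subseteq T$, the entries on $T\setminus U$ are unrestricted, since there are at most $b-|U|$ of them. The inner sum averages to one.

The result is $\sum_{U\subseteq T}h_{U,l}=u_{T,l}$, as required. Boundedness is clear from the formula.

For the last claim, let $p(y)$ be the posterior vector of $L$ given a full record $y$, and use the quadratic score $S_k(y)=2p_k(y)-|p(y)|^2$. Then
$$\ell_T(x,y)=E\big[\,|p(y,X_{-T})-p(X)|^2\ \big|\ X_T=x\big]\ge0.$$
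A report chosen without $X_j$ loses at least $E\,|p(X)-E[p(X)\mid X_{-j}]|^2$. This is positive because the densities of attribute $j$ are distinct. ∎

### A.7 Proof of Theorem 5

Let $c_l=\sup_yu_{T,l}(y)$. Fix a cluster $k$ and an attribute $j\in T$ in which its mean is strictly largest. If the mean is strictly smallest instead, replace $t\to\infty$ by $t\to-\infty$ below.

Put $T'=([d]\setminus T)\cup\{j\}$. Since $b>d/2$, we have $|T'|\le b$. The mechanism is truthful on $T'$ as well: extend $T'$ to a set of size $b$, and integrate the truthfulness inequality over the added coordinates, reported honestly. Let $c'_k=\sup_yu_{T',k}(y)$.

Let $H_t(l',l)$ be the expected reward when attribute $j$ equals $t$, the attributes in $T\setminus\{j\}$ are drawn from cluster $l'$, and those outside $T$ are drawn independently from cluster $l$.

As $t\to\infty$ with the other readings fixed, the posterior of an agent who sees $X_j=t$ concentrates on $k$. Truthfulness and boundedness give $u_{T,k}(t,\cdot)\to c_k$ and $u_{T',k}(t,\cdot)\to c'_k$ pointwise. By bounded convergence,
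$$H_t(l',k)\to c_k\ \text{ for all }l',\qquad H_t(k,l)\to c'_k\ \text{ for all }l.$$
Taking $l=l'=k$ shows that $c'_k=c_k$.

Now $H_t(k,l)=E\,u_{T,l}(Y_t)$ for a random report $Y_t$ whose distribution does not depend on $l$. Hence $c_l\ge c_k$ for every $l$. Since $k$ was arbitrary, all the $c_l$ equal a single number $c_*$, and $Y_t$ earns $c_*$ in the limit in every cluster.

By truthfulness, an honest report earns at least $c_*$ for every reading $x$. Every $u_{T,l}(x)$ is at most $c_*$, and every posterior probability is positive. So $u_{T,l}(x)=c_*$ for all $l$ and $x$. All reports on $T$ earn the same expected reward, and $\gamma=0$. ∎
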